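# Sum-of-Squares Gaps at Every Constant Level for Dense Subgraphs and Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

We consider the problem of finding a heaviest $k$-vertex subgraph of an $n$-vertex graph with nonnegative edge weights. When $r=n/k\ge3$ is fixed, greedy deletion of a vertex of minimum degree has approximation ratio $2(r-1)+o(1)$. We show that no constant level of the sum-of-squares hierarchy certifies a ratio that is better by more than a factor $O(\log r)$. For every level $t\ge2$ and every rational $r\ge2$, the worst-case integrality gap lies between $r/(2e\ln r)$ and $O(r/\ln r)$. The same examples show that no constant level solves the small-set expansion problem. For every $\epsilon>0$, every sufficiently small rational $\mu>0$, and every $t$, there is a regular weighted graph in which all sets of density $\mu$ have expansion at least $1-\epsilon$, while level $t$ admits a solution of expansion at most $\epsilon$. No complexity assumption is used.

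## 1. INTRODUCTION

An instance of the *densest $k$-subgraph problem* consists of an $n$-vertex graph with nonnegative edge weights and an integer $k\ge 2$. The task is to choose $k$ vertices that induce as much weight as possible. We write OPT for this weight, and put $r=n/k$ and $\mu=k/n$.

Asahiro, Iwama, Tamaki, and Tokuyama [AITT00] analyzed the algorithm GREEDY, which deletes a vertex of minimum weighted degree until $k$ vertices remain. For fixed $r\ge3$, its worst-case ratio is $2(r-1)+o(1)$. They pointed out that this is close to the ratios obtained by semidefinite programming [FS97, SW98]. Bhaskara *et al.* [BCC+10] later achieved the ratio $O(n^{1/4+\epsilon})$, but this says nothing when $r$ is fixed. For that case, Ghoshal and Lee [GL22] gave the ratio $O(r/\log r)$. They proved it optimal under the Small-Set Expansion Hypothesis of Raghavendra and Steurer [RS10].

We ask whether the comparison made in [AITT00] survives when the basic semidefinite program is replaced by an arbitrary constant level of the *sum-of-squares* (Lasserre) hierarchy. Let $\mathrm{SOS}_t$ be the value of level $t$. Let $\mathrm{gap}_t(r)$ be the supremum of $\mathrm{SOS}_t/\mathrm{OPT}$ over all instances with $n/k=r$. This is the best ratio that can be proved by comparing a solution with the relaxation.

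Polynomial gaps were found by Bhaskara *et al.* [BCG+12]. Jones *et al.* [JPRX23] obtained the gap $n^{\alpha(1-\alpha)-\epsilon}$ for $k=n^\alpha\le\sqrt n$. Both results hold at polynomially many levels, but neither gap exceeds $\sqrt r$. A gap close to $r$ calls for a graph in which small sets expand for a reason that the hierarchy cannot verify. Graphs derived from the noisy cube defeat weaker hierarchies [KV05, RS09], but their expansion has sum-of-squares proofs of constant degree [BBH+12, OZ13]. To our knowledge, it has remained open whether some constant level solves small-set expansion.

Our main result determines the gap up to a constant factor.

THEOREM 1. *There is an absolute constant $C$ such that, for every integer $t\ge2$ and every rational $r\ge2$,*
$$\frac{r}{2e\ln r}\ \le\ \mathrm{gap}_t(r)\ \le\ \frac{Cr}{\ln r}.$$

The lower bound follows from a more precise statement. Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians with correlation $\rho$ both fall below their $\mu$-quantile.

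THEOREM 2. *Let $\mu\in(0,1)$ be rational, and let $\rho\in(0,1)$, $\epsilon>0$, and $t\ge1$. There is a regular weighted graph of total weight $1$, with $k=\mu n$ an integer, such that*
$$\mathrm{OPT}\le\Gamma_\rho(\mu)+\epsilon\qquad\text{and}\qquad \mathrm{SOS}_t\ge 2\mu-1+(1-\mu)^{2-\rho}-\epsilon\ \ge\ \rho\mu-\epsilon .$$

Hypercontractivity gives the standard bound $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$. With $\rho=1/(2\ln r)$ this is at most $e\mu^2$, and the lower bound of Theorem 1 follows. For $k=n/2$, where GREEDY has ratio $9/4$, the choice $\rho=0.8$ gives $\mathrm{gap}_t(2)>1.09$ for all $t$.

In a regular graph of total weight $1$, a set of density $\mu$ that induces weight $x$ has *expansion* $1-x/\mu$. Taking $\rho$ close to $1$ and then $\mu$ small, we obtain the following.

COROLLARY 3. *For every $\epsilon>0$ there is $\mu_0>0$ such that, for every rational $\mu\in(0,\mu_0]$ and every $t$, some regular weighted graph has the following two properties. Every set of density $\mu$ has expansion at least $1-\epsilon$. Level $t$ has a solution of density $\mu$ and expansion at most $\epsilon$.*

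Note that $\mu$ does not depend on $t$. Apart from exact regularity, Theorem 2 also holds for unweighted graphs. Our graphs are very large in terms of $r$ and $t$. We therefore obtain nothing for $t=n^{\Omega(1)}$ or $r=n^{\Omega(1)}$, and we do not prove NP-hardness.

The construction starts from a cube taken modulo a linear code, an object used by Khot and Naor [KN06] in metric geometry. We then pass to randomly permuted tuples, as in the reductions of [RS10, RST12]. The solution of the relaxation is a truncated likelihood ratio, in the spirit of pseudo-calibration [BHK+16]. It also uses the Chebyshev approximation of OR due to Nisan and Szegedy [NS94]. The new ingredients are three: a fourth-moment bound for the short words of a random code (Lemma 5), a positivity argument showing that the hierarchy cannot prove this bound (Lemma 7), and a way of passing to long tuples at a cost in degree that does not depend on their length (Lemma 9). The upper bound adapts known Gaussian rounding ideas [KKT16, GL22]. We include it to have a matching statement for the same relaxation.

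Section 2 fixes notation and lists the results we quote. Section 3 proves Theorem 2, and Section 4 proves the upper bound of Theorem 1.

## 2. DEFINITIONS

Graphs have no loops. A weighted graph is *regular* if all weighted degrees are equal. Expectations $\mathbb E$, inner products, and norms on a finite set refer to the uniform distribution, unless stated otherwise.

A *pseudo-expectation of level $t$* is a linear functional $\tilde{\mathbb E}$ on functions of 0–1 variables, of degree at most $2t$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le t$. On any $t$ of the variables it agrees with a probability distribution. The value $\mathrm{SOS}_t$ is the maximum of $\sum_{uv}w(uv)\tilde{\mathbb E}[x_ux_v]$ over the pseudo-expectations of level $t$ that satisfy $\tilde{\mathbb E}[(\sum_ux_u-k)f]=0$ for all $f$ of degree less than $2t$.

We identify subsets of a finite set $\Omega$ with vectors in $\mathbb F_2^\Omega$, and write $\chi_c(v)=(-1)^{\langle c,v\rangle}$. We use four known results.

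1. (Bonami [Bon70].) For $1<p\le p'$ and $\gamma^2=(p-1)/(p'-1)$, the map $\chi_c\mapsto\gamma^{|c|}\chi_c$ is a contraction from $L^p$ to $L^{p'}$.

2. (Edmonds [Edm65].) A matroid on $J$ has $d$ disjoint bases if $|J\setminus X|\ge d(\mathrm{rank}\,J-\mathrm{rank}\,X)$ for all $X\subseteq J$.

3. (The invariance principle [MOO10, Section 3].) An *ensemble* is a finite orthonormal family of random variables of mean zero. Consider independent ensembles in which every linear combination $\phi$ of the members of one ensemble satisfies $\|\phi\|_4\le A\|\phi\|_2$. Let $g$ be a polynomial of degree at most $m_0$ and variance at most $1$, each monomial of which uses at most one member of each ensemble. The *influence* of an ensemble is the sum of the squared coefficients of the monomials that use it. For each $\gamma>0$ there is $\tau=\tau(A,m_0,\gamma)>0$ with the following property. If all influences are at most $\tau$, then replacing the variables by independent standard Gaussians changes $\mathbb E\,\mathrm{dist}(g,[0,1])^2$ by at most $\gamma$.

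4. (Borell [Bor85].) If $\phi$ is a $[0,1]$-valued function of mean $\mu$ on Gaussian space, and $G,G'$ are $\rho$-correlated, then $\mathbb E[\phi(G)\phi(G')]\le\Gamma_\rho(\mu)$.

## 3. LOWER BOUND EXAMPLES

In this section we prove Theorem 2. Fix $\mu,\rho,t$ and $\epsilon<1/4$. It suffices to obtain errors $O(\epsilon)$, with constants depending on $\mu$ and $\rho$.

Choose an integer $b\ge\epsilon^{-2}$ such that $\mu b$ is an integer, and set
$$t_1=2bt,\qquad D=\lceil 2t_1/\epsilon\rceil,\qquad \Delta=2t_1D,\qquad m=5t_1\Delta,\qquad T=2m.$$
Let $\kappa\ge60T2^T$ be a power of two. We then choose integers $L$, $\ell$, and $M$ *in this order*, each sufficiently large in terms of everything before it. We take $M$ to be a power of two, and put
$$\delta=2^{-\ell},\qquad d=2^\ell/\kappa,\qquad Q=M^d,\qquad \eta=\epsilon 2^{1-\ell}.$$
The notation $o(1)$ refers to $M\to\infty$. Implied constants never depend on $M$, and those in $O(\delta)$ and $O(\delta^2)$ do not depend on $\ell$ either.

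Let $Z=\mathbb F_2^\ell\setminus\{0\}$ and $\Omega=Z\times[M]$. We give each $(z,j)\in\Omega$ a vector $h(z,j)$ in a binary vector space with $Q$ elements. The *syndrome* $h(X)$ of $X\subseteq\Omega$ is the sum of the vectors of its elements. A *word* is a set of syndrome zero. Let $\nu(X)$ be the dimension of the space of words contained in $X$.

LEMMA 4. *For every $K$ and all sufficiently large $M$, we can choose $h$ so that*

(A) *$\nu(X)\le|X|/d$ whenever $|X|\le K$;*

(B) *$|\mathbb E_j(-1)^{\langle y,h(z,j)\rangle}|\le M^{-1/3}$ for all $z\in Z$ and $y\ne0$.*

*Proof.* Choose the vectors independently and uniformly. There are $O(M^x)$ ways to pick a set of size $x\le K$ together with $i$ linearly independent subsets of it. These subsets are all words with probability $M^{-di}$. Summing over $di>x$, we see that (A) fails with probability $O(1/M)$. By Hoeffding's inequality, (B) fails with probability at most $2|Z|Q\exp(-M^{1/3}/2)$. ∎

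We now define the graph. Let $V=\mathbb F_2^\Omega$. A *basic step* from $v\in V$ first adds the vector $(\langle y,h(z,j)\rangle)_{z,j}$ for a uniformly random $y$. It then flips each bit independently with probability $(1-e^{-\eta})/2$. The eigenvalue of this step at $\chi_c$ is
$$\lambda(c)=\begin{cases}e^{-\eta|c|}&\text{if $c$ is a word,}\\0&\text{otherwise.}\end{cases}$$

A *tuple step* from $\mathbf v=(v_1,\dots,v_L)\in V^L$ treats the entries independently. Each entry makes a basic step with probability $\rho$, and is otherwise replaced by a uniform element of $V$. The entries are then permuted uniformly at random. The transition operator $P$ is positive semidefinite, since it is the product of a positive semidefinite operator and an orthogonal projection that commutes with it.

Our graph $G$ has vertex set $V^L\times[b]$. A step in $G$ makes a tuple step in the first component, and moves to a uniformly random different value in the second. Edge weights are proportional to the transition probabilities. Thus $G$ is regular and has no loops.

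The idea is as follows. An $\ell$-dimensional space of short words would define a subset of $V$ of density $\delta$ that a basic step rarely leaves. Property (A) excludes such a space. However, property (B) provides many such spaces of dimension $T$, and the relaxation cannot tell the difference. Passing to tuples removes the advantage of the genuine spaces, whose dimension is bounded independently of $\ell$.

We first bound OPT. The point of the next lemma is that its constant depends only on $u/d$, whereas Bonami's inequality alone would give $9^u$. The separation into a bounded part and a part with small contractions is related to the decomposition of De and Servedio [DS14].

LEMMA 5. *For all positive integers $u$ and $d$ there is $K$ such that (A) implies the following. If $f=\sum f_c\chi_c$, where $c$ ranges over words of size at most $u$, then $\mathbb Ef^4\le(3^{6u/d}+1)(\mathbb Ef^2)^2$.*

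*Proof.* The quantity $\mathbb Ef^4$ is the sum of $f_{c_1}f_{c_2}f_{c_3}f_{c_4}$ over quadruples with $c_1+c_2+c_3+c_4=0$. We may therefore assume that $f_c\ge0$ and $\sum f_c^2=1$.

For each quadruple, write $c_i$ as a disjoint union of sets $c_{ij}=c_{ji}$, $j\ne i$. An element that lies in exactly two words $c_i,c_j$ goes to $c_{ij}$. An element that lies in all four goes to $c_{12}$ and $c_{34}$. We will use the inequality
$$\Big|\sum_{(c_{ij})}\ \prod_{i=1}^4 A_i\big((c_{ij})_{j\ne i}\big)\Big|\le\|A_1\|_{\rm op}\|A_2\|_{\rm F}\|A_3\|_{\rm F}\|A_4\|_{\rm F}\tag{1}$$
for real arrays $A_i$. Here $A_1$ is viewed as a matrix with rows indexed by $c_{12}$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. To prove (1), sum over $c_{12}$ and $c_{34}$ first, and apply Cauchy–Schwarz to the other four indices.

Let $\theta=9^{-2u}/36$. Call a syndrome $\sigma$ *popular* if the sum of $f_c^2$, over the words $c$ that have a subset of syndrome $\sigma$, exceeds $\theta$. At most $2^u/\theta$ syndromes are popular.

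Consider first the quadruples in which $h(c_{12})$ is not popular. Apply (1), taking $A_i$ to be the coefficient of $f$ at the union of its arguments when they are disjoint, and zero otherwise. Restrict $A_1$ to rows of unpopular syndrome. We have $\|A_i\|_{\rm F}^2\le3^u$. The matrix $A_1$ is block diagonal according to the syndrome, and each block has squared Frobenius norm at most $3^u\theta$. These quadruples therefore contribute at most $9^u\sqrt\theta=1/6$. By symmetry, the quadruples with any unpopular $h(c_{ij})$ contribute at most $1$.

For the other quadruples, represent each popular syndrome by a set of size at most $u$, and let $J_0$ be the union of these sets. Start with $J=J_0$. As long as some $B$ disjoint from $J$ has $|B|\le u$ and $\nu(J\cup B)-\nu(J)>|B|/d$, add $B$ to $J$. Each addition decreases the integer $|J|-d\nu(J)$, which by (A) is nonnegative while $|J|\le K$. Hence, if $K\ge(u+1)(u2^u/\theta+1)$, the process stops after at most $|J_0|$ additions, with $|J|\le K$.

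Call a set *tied* if it is disjoint from $J$ and its syndrome is spanned by the vectors of $J$. In the remaining quadruples, all the sets $c_{ij}\setminus J$ are tied. Suppose that $B$ is disjoint from $J$ and $|B|\le u$. Its tied subsets form a space of dimension $\nu(J\cup B)-\nu(J)\le u/d$, so they are determined by their traces on some set of at most $u/d$ elements. Thus $B$ has at most $3^{u/d}$ ordered partitions into three tied sets.

Write $f=\sum_Bf_B\chi_B$, where $B\cap J=\emptyset$ and $f_B$ depends only on the coordinates in $J$. The remaining quadruples contribute at most $\mathbb E\sum\prod_if_{B_i}$. The sum is over families $(B_{ij})$ of tied sets, and $B_i$ is the disjoint union of the $B_{ij}$. By (1), applied pointwise, and by the triangle inequality, this is at most
$$9^{u/d}\,\mathbb E\Big(\sum_Bf_B^2\Big)^2\le9^{u/d}\Big(\sum_B\|f_B\|_4^2\Big)^2 .$$

It remains to show that $\|f_B\|_4\le3^{u/d}\|f_B\|_2$. After multiplication by one of its characters, $f_B$ is supported on words in $J$ of size at most $2u$. Consider the matroid on $J$ in which the rank of $X$ is the dimension of the space of traces on $X$ of words in $J$. We have $\mathrm{rank}\,J-\mathrm{rank}\,X=\nu(J\setminus X)$. By (A) and Edmonds' theorem, there are disjoint bases $I_1,\dots,I_d$.

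Each map $c\mapsto c\cap I_i$ is an isomorphism from the words in $J$ onto $\mathbb F_2^{I_i}$. Hence Bonami's inequality applies to the multiplier $\gamma^{|c\cap I_i|}$. Take $\gamma=3^{-1/(2d)}$ and compose the $d$ multipliers. The result is a contraction from $L^2$ to $L^4$, which scales each of our characters by at least $\gamma^{2u}=3^{-u/d}$. The claim follows. ∎

We set $u=\lceil2\ln(1/\epsilon)/\eta\rceil$, take $K$ from Lemma 5, and fix $h$ as in Lemma 4. Note that $u/d\le\kappa\ln(1/\epsilon)/\epsilon+1$, a bound that does not involve $L$, $\ell$, or $M$.

LEMMA 6. *Every function from $V(G)$ to $[0,1]$ of mean $\mu$ has expected product at most $\Gamma_\rho(\mu)+O(\epsilon)$ at the ends of a random edge. In particular, $\mathrm{OPT}\le\Gamma_\rho(\mu)+O(\epsilon)$.*

*Proof.* Average the function over $[b]$ and over permutations of the tuple, and call the result $f$. The nontrivial eigenvalue of the step on $[b]$ is negative, and $P$ is positive semidefinite. Hence the expected product is at most $\langle f,Pf\rangle$.

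For a character $\mathbf c=(c_1,\dots,c_L)$, let $\#\mathbf c$ be the number of nonzero $c_i$. Put $\mathrm S(g)=\sum\rho^{\#\mathbf c}\hat g(\mathbf c)^2$, and define $g$ by
$$\hat g(\mathbf c)=(1-\epsilon)^{\#\mathbf c}\prod_i\lambda(c_i)^{1/2}\,\hat f(\mathbf c).$$
This multiplier is a Markov operator, so $g$ takes values in $[0,1]$ and has mean $\mu$. Moreover,
$$\langle f,Pf\rangle\le\mathrm S(g)+\max_j2\epsilon j\rho^j=\mathrm S(g)+O(\epsilon).$$

Choose $m_0$ with $(1-\epsilon)^{m_0}\le\epsilon$. Let $g_0$ retain the characters of $g$ with $\#\mathbf c\le m_0$ and all $|c_i|\le u$. Then $\|g-g_0\|_2\le\epsilon$.

The function $g_0$ is a polynomial in the ensembles $\{\chi_c(v_i)\}$, where $c$ ranges over nonzero words of size at most $u$. By symmetry, all its influences are at most $m_0/L$. By Lemma 5, the constant $A$ in the invariance principle does not depend on $L$, $\ell$, or $M$. So, for large $L$, the Gaussian version of $g_0$ is within $2\epsilon$ in $L^2$ of a $[0,1]$-valued function. This Gaussian version has mean $\mu$ and noise stability $\mathrm S(g_0)$. Since $\Gamma_\rho$ is 2-Lipschitz, Borell's theorem gives $\mathrm S(g_0)\le\Gamma_\rho(\mu)+O(\epsilon)$. ∎

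We turn to the relaxation. An *assignment* is an element $s=(s_z)$ of $[M]^Z$. For $a\in\mathbb F_2^\ell$ and $v\in V$, put
$$c_a(s)=\{(z,s_z):\langle a,z\rangle=1\},\qquad x_v(s)=\delta\sum_a\chi_{c_a(s)}(v).$$
The map $a\mapsto c_a(s)$ is linear and injective. Thus $v\mapsto x_v(s)$ is the indicator of a subspace of $V$ of density exactly $\delta$. If $a\ne0$ and $c_a(s)$ is a word, then $\lambda(c_a(s))=e^{-\epsilon}$. We construct a functional on functions of $s$ under which every $c_a(s)$ appears to be a word.

Let $F$ be a subspace of $\mathbb F_2^\ell$. Call a function of $s$ *$F$-local* if it does not depend on the $s_z$ with $z\in F^\perp$. The product of an $F$-local function and an $F'$-local function is $(F+F')$-local. Let $\mathcal P_j$ be the span of the $F$-local functions with $\dim F\le j$. It contains every polynomial of degree at most $j$ in the $x_v$.

Let $\pi_F$ be the indicator that $c_a(s)$ is a word for all $a\in F$, and let $\omega_F=Q^{\dim F}\pi_F$. These functions are $F$-local, and $\pi_{F+F'}=\pi_F\pi_{F'}$. For a linear map $Y$ from $\mathbb F_2^\ell$ to the space of syndromes, put
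$$\psi_Y(s)=\prod_{z\in Z}(-1)^{\langle Yz,\,h(z,s_z)\rangle}.$$
By orthogonality of characters, $\omega_F$ is the sum of $\psi_Y$ over the maps $Y$ that vanish on $F^\perp$. We define
$$W=\sum_{\mathrm{rank}\,Y\le T}\psi_Y ,$$
a sum of $O(Q^T)$ terms.

Let $g$ be $F$-local, with $\dim F\le T$, and suppose that $Y$ does not vanish on $F^\perp$. Then $Yz\ne0$ for at least $2^{\ell-T-1}$ elements $z$ of $F^\perp$. Averaging over the corresponding $s_z$ first, and using (B), we get
$$|\mathbb E[\psi_Yg]|\le M^{-2^{\ell-T}/6}\,\mathbb E|g|\le Q^{-10T}\,\mathbb E|g|.\tag{2}$$
Consequently, for every such $g$ and $F$,
$$\mathbb E[Wg]=\mathbb E[\omega_Fg]+O(Q^{-9T})\,\mathbb E|g|.\tag{3}$$

LEMMA 7. *Uniformly over $f\in\mathcal P_m$, we have $\mathbb E[Wf^2]\ge-o(1)\,\mathbb E[f^2]$.*

*Proof.* In this proof, $F,F',F''$ range over subspaces of dimension at most $m$. Their number does not depend on $M$. Consider families $g=(g_F)$ in which $g_F$ is $F$-local and $g_F=\pi_Fg_F$. On such families, define an inner product and a self-adjoint operator $H$ by
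$$\langle g,g'\rangle=\sum_F\mathbb E[\omega_Fg_Fg'_F],\qquad \langle Hg,g'\rangle=\sum_{F,F'}\mathbb E[\omega_{F+F'}g_Fg'_{F'}].$$
Suppose that $g$ is a unit eigenvector of $H$ with eigenvalue $\lambda<0$. We show that $|\lambda|=O(Q^{-8T})$.

Let $\phi_{F'F}$ be $Q^{\dim(F+F')-\dim F'}$ times the average of $g_F$ over the $s_z$ with $z\in F'^\perp$. This function is *both* $F$-local and $F'$-local, and $\|\phi_{F'F}\|_2\le Q^m$. For every $F'$-local function $f'$,
$$\mathbb E[\omega_{F+F'}g_Ff']=\mathbb E[\omega_{F'}\phi_{F'F}f'].\tag{4}$$
Hence $(Hg)_{F'}=\pi_{F'}\sum_F\phi_{F'F}$. Summing over the other index, we define a second family by $g^*_F=\pi_F\sum_{F'}\phi_{F'F}$. Then
$$\lambda^2=\langle H(Hg),g\rangle=\sum_{F,F',F''}\mathbb E[\omega_{F'+F''}\,\phi_{F'F}\,g_{F''}],$$
$$\lambda\langle g^*,g\rangle=\langle Hg^*,g\rangle=\sum_{F,F',F''}\mathbb E[\omega_{F+F''}\,\phi_{F'F}\,g_{F''}].$$
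The product $\phi_{F'F}g_{F''}$ is local for both $F'+F''$ and $F+F''$. By (3), the two sums differ by $O(Q^{-8T})$.

Next, (3) and then (4) give
$$\langle g^*,g\rangle=\sum_{F,F'}\mathbb E[\omega_F\phi_{F'F}g_F]=\sum_{F,F'}\mathbb E[\omega_{F+F'}\phi_{F'F}g_F]+o(1)=\sum_{F,F'}\mathbb E[\omega_{F'}\phi_{F'F}^2]+o(1).$$
The terms of the last sum are nonnegative, and those with $F'=F$ add up to $1$. Therefore
$$(1-o(1))|\lambda|\le\lambda^2-\lambda\langle g^*,g\rangle=O(Q^{-8T}).$$

Now let $f\in\mathcal P_m$. Grouping the components of its orthogonal (Efron–Stein) decomposition on $[M]^Z$, we write $f=\sum f_F$ with $f_F$ being $F$-local and $\sum\mathbb Ef_F^2=\mathbb Ef^2$. Put $g_F=\pi_Ff_F$, so that $\langle g,g\rangle\le Q^m\mathbb Ef^2$. By (3),
$$\mathbb E[Wf^2]\ge\langle Hg,g\rangle-O(Q^{-9T})\mathbb Ef^2\ge-O(Q^{-7T})\mathbb Ef^2.\qquad∎$$

To absorb the error, we add a little of the uniform distribution and set
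$$\tilde{\mathbb E}[g]=\frac{\mathbb E[(W+\epsilon)g]}{\mathbb E[W+\epsilon]}.$$
By (3) with $g=1$, we have $\mathbb EW=1+o(1)$, and $\mathbb E\omega_F=1+o(1)$ for $\dim F\le T$. Hence, for large $M$,
$$\tilde{\mathbb E}[f^2]\ge\tfrac\epsilon4\,\mathbb E[f^2]\quad(f\in\mathcal P_m),\qquad \tilde{\mathbb E}[\pi_F]\ge1-\epsilon\quad(\dim F=1).\tag{5}$$

We next pass to tuples. We would like to select a tuple when one of its entries is selected. This rule has degree $L$, which is much larger than $m$. The remedy is that a polynomial of low degree cannot force many entries of a typical tuple to be selected.

Call $\mathbf v$ *good* if
$$\Big|\mathbb E_j(-1)^{\langle y,h(z,j)\rangle+\sum_{i\in I}v_i(z,j)}\Big|\le M^{-1/3}$$
for all $z\in Z$, all $y$, and all nonempty $I\subseteq[L]$. By Hoeffding's inequality, all but a fraction $o(1)$ of the tuples are good. We write $x_I=\prod_{i\in I}x_{v_i}$ and $N_{\mathbf v}=\sum_ix_{v_i}$.

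LEMMA 8. *Let $\mathbf v$ be good.*

(a) *For every $I\subseteq[L]$, we have $\tilde{\mathbb E}[x_I]=\delta^{|I|}+o(1)$.*

(b) *If $|I|=\Delta+1$ and $g\in\mathcal P_{\Delta/2}$, then $\tilde{\mathbb E}[g^2x_I]\le2^{\Delta+2}\delta\,\tilde{\mathbb E}[g^2]$.*

*Proof.* The function $x_I$ is the average of $\chi_{\mathbf a}=\prod_{i\in I}\chi_{c_{a_i}(s)}(v_i)$ over all $\mathbf a=(a_i)_{i\in I}$. Suppose that $\dim F\le T$ and that some $a_i$ lies outside $F$. Then at least half of the $z\in F^\perp$ have $\langle a_i,z\rangle=1$. The argument for (2) applies to $\psi_Y\chi_{\mathbf a}$ for every $Y$, with goodness in place of (B). Thus, for every $F$-local function $f$,
$$|\tilde{\mathbb E}[\chi_{\mathbf a}f]|\le o(1)\,\mathbb E|f|.\tag{6}$$
Taking $F=\{0\}$ proves (a).

For (b), decompose $g$ orthogonally as in Lemma 7. Each term of $g^2$ is local for a space of dimension at most $\Delta$. If the $a_i$ are linearly independent, then (6) and (5) give $|\tilde{\mathbb E}[g^2\chi_{\mathbf a}]|\le o(1)\tilde{\mathbb E}[g^2]$. The dependent choices of $\mathbf a$ form a fraction at most $2^{\Delta+1}\delta$. For these we have $\tilde{\mathbb E}[g^2\chi_{\mathbf a}]\le\tilde{\mathbb E}[g^2]$, by (5) applied to $g(1-\chi_{\mathbf a})$. ∎

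Let $C_D$ be the Chebyshev polynomial of degree $D$, and put
$$p(N)=(1-\epsilon)\left(1-\frac{C_D\big((\Delta-N)/(\Delta-1)\big)}{C_D\big(\Delta/(\Delta-1)\big)}\right).$$
The denominator is at least $D^2/\Delta\ge1/\epsilon$. Hence $p(0)=0$, $p'(0)>0$, and $1-2\epsilon\le p(N)<1$ for $1\le N\le\Delta$. It follows that the polynomial $p^*(N)=p(N)(1-p(N))/N$ is positive on $\{0,\dots,\Delta\}$.

Set $p_{\mathbf v}=p(N_{\mathbf v})$ if $\mathbf v$ is good, and $p_{\mathbf v}=0$ otherwise. For 0–1 variables $y_{\mathbf v}$, $\mathbf v\in V^L$, we define a linear functional by
$$\tilde{\mathbb E}_1\Big[\prod_{\mathbf v\in S}y_{\mathbf v}\Big]=\tilde{\mathbb E}\Big[\prod_{\mathbf v\in S}p_{\mathbf v}\Big]\qquad(S\subseteq V^L).$$

LEMMA 9. *The functional $\tilde{\mathbb E}_1$ is a pseudo-expectation of level $t_1$.*

*Proof.* Let $f$ be multilinear of degree at most $t_1$. For independent bits with means $p_{\mathbf v}$, the expectation of $f^2$ is
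$$\sum_{|S|\le t_1}(\partial_Sf)(p)^2\prod_{\mathbf v\in S}p_{\mathbf v}(1-p_{\mathbf v}).$$
This is a polynomial identity in the $p_{\mathbf v}$, so $\tilde{\mathbb E}_1[f^2]$ is the value of $\tilde{\mathbb E}$ on this expression. For good $\mathbf v$, we have $p_{\mathbf v}(1-p_{\mathbf v})=p^*(N_{\mathbf v})\sum_ix_{v_i}^2$. It therefore suffices to show that
$$\tilde{\mathbb E}\Big[g^2\prod_{\mathbf v\in S}p^*(N_{\mathbf v})\Big]\ge0\tag{7}$$
when $S$ is a set of at most $t_1$ good tuples and $g\in\mathcal P_{t_1D}=\mathcal P_{\Delta/2}$.

Regard the $N_{\mathbf v}$ as indeterminates for a moment. On the grid $\{0,\dots,\Delta\}^S$, the product in (7) is at least some $\tau>0$ that depends only on $t_1$ and $\epsilon$. Interpolate the square root of its excess over $\tau$ by a polynomial $\sigma$ of degree at most $\Delta$ in each variable. Division by the polynomials that define the grid gives
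$$\prod_{\mathbf v\in S}p^*(N_{\mathbf v})=\tau+\sigma^2+\sum_{\mathbf v\in S}\binom{N_{\mathbf v}}{\Delta+1}R_{\mathbf v}.$$
Each $R_{\mathbf v}$ has degree at most $2t_1\Delta$, and its coefficients are bounded in terms of $t_1$ and $\epsilon$.

Now substitute $N_{\mathbf v}=\sum_ix_{v_i}$. The last sum becomes a combination of terms $x_Ix'$. Here $I$ consists of $\Delta+1$ positions of one good tuple, and $x'$ is a monomial of degree at most $2t_1\Delta$. The absolute values of the coefficients have a sum that is bounded independently of $\ell$ and $M$. Since $x_I$ and $x'$ are 0–1 valued, (5) and Lemma 8(b) give
$$0\le\tilde{\mathbb E}[g^2x_Ix']\le\tilde{\mathbb E}[g^2x_I]\le O(\delta)\,\tilde{\mathbb E}[g^2].$$
Also $\tilde{\mathbb E}[g^2\sigma^2]\ge0$. All the functions squared here lie in $\mathcal P_m$. So the left side of (7) is at least $(\tau-O(\delta))\tilde{\mathbb E}[g^2]$, which is nonnegative for large $\ell$. ∎

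We need the first two moments of $\tilde{\mathbb E}_1$. Put $\alpha=p(1)L\delta$ and $\beta_{\mathbf v\mathbf v'}=\tilde{\mathbb E}_1[y_{\mathbf v}y_{\mathbf v'}]$. Every multilinear monomial of $p(N_{\mathbf v})-p(1)N_{\mathbf v}$ involves two positions of $\mathbf v$. By Lemma 8(a) and (5), such a monomial has pseudo-expectation $O(\delta^2)$ when $\mathbf v$ is good, even after multiplication by another monomial of degree at most $D$. Hence, for distinct good tuples,
$$\tilde{\mathbb E}_1[y_{\mathbf v}]=\alpha+O(\delta^2),\qquad \beta_{\mathbf v\mathbf v'}=p(1)^2\,\tilde{\mathbb E}[N_{\mathbf v}N_{\mathbf v'}]+O(\delta^2).\tag{8}$$

We average over two distributions of pairs. In both, the pairs that are equal or contain a tuple that is not good have probability $o(1)$, and may be ignored. Over independent pairs, $N_{\mathbf v}N_{\mathbf v'}$ has average $L^2\delta^2$, so the average of $\beta$ is $O(\delta^2)$.

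Over a basic step from a uniform $v$ to $v'$, the average of $x_vx_{v'}$ is $\delta^2\sum_a\lambda(c_a(s))$. By (5), its pseudo-expectation is at least $(1-2\epsilon)\delta$. Now consider a tuple step. The permutation does not affect $N_{\mathbf v'}$, and all terms $\tilde{\mathbb E}[x_vx_{v'}]$ are nonnegative. Keeping only the terms that come from basic steps, we find that the average of $\beta$ over a tuple step is at least
$$(1-4\epsilon)\rho\alpha-O(\delta^2).\tag{9}$$

To raise the density to $\mu$, let $\Lambda=-\ln(1-\mu)$ and $q=\lfloor\Lambda/\alpha\rfloor$. Take the tensor product $\tilde{\mathbb E}_2$ of $q$ copies of $\tilde{\mathbb E}_1$, and put
$$\bar y_{\mathbf v}=1-\prod_{j=1}^q\big(1-y^{(j)}_{\mathbf v}\big).$$
A polynomial of degree $t_1$ in $\bar y$ has degree at most $t_1$ in each copy. Tensor products of positive semidefinite matrices are positive semidefinite, so $\tilde{\mathbb E}_2$ has level $t_1$ in the variables $\bar y$. By (8) and inclusion–exclusion, distinct good tuples satisfy
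$$\tilde{\mathbb E}_2[\bar y_{\mathbf v}]=\mu+O(\delta),\qquad \tilde{\mathbb E}_2[\bar y_{\mathbf v}\bar y_{\mathbf v'}]=2\mu-1+\exp(-2\Lambda+q\beta_{\mathbf v\mathbf v'})+O(\delta),$$
where $0\le q\beta_{\mathbf v\mathbf v'}\le\Lambda+O(\delta)$.

Give the variable $\bar y_{\mathbf v}$ to all $b$ vertices of $G$ whose first component is $\mathbf v$. By (9) and convexity, the objective value is at least $2\mu-1+(1-\mu)^{2-\rho}-O(\epsilon)$. The estimate for independent pairs gives
$$\tilde{\mathbb E}_2\big[(\mathbb E_{\mathbf v}\bar y_{\mathbf v}-\mu)^2\big]=O(\delta).\tag{10}$$

It remains to make the cardinality exact. Partition $V(G)$ at random into blocks of size $b$. By (10), the squared deviation from $\mu b$ of the number of selected vertices in a block has average pseudo-expectation at most $b+O(b^2\delta)\le2b$. Fix a partition for which the average over the blocks satisfies this bound.

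Within each block, use a fixed rule to add or remove as few vertices as possible so that exactly $\mu b$ are selected. The new variables have degree at most $b$ in the old ones, and their sum is identically $k$. Since $t_1=2bt$, they form a feasible solution of level $t$.

On any two blocks, $\tilde{\mathbb E}_2$ is a probability distribution. A random vertex is therefore changed with probability at most $\sqrt{2/b}$. As $G$ is regular, the objective value drops by at most $2\sqrt{2/b}=O(\epsilon)$. Together with Lemma 6, this proves Theorem 2; its last inequality is Bernoulli's.

The weights can be removed as follows. Replace each vertex of $G$ by $n'$ copies. Join two copies independently with probability equal to the weight of the edge between the original vertices. By Hoeffding's inequality and a union bound, with high probability every vertex set induces its expected number of edges up to an error $o(n'^2)$ as $n'\to\infty$. Lemma 6 applies to fractional sets, so the bound on OPT persists after normalization. The solution of the relaxation carries over when all copies of a vertex share its variable.

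## 4. UPPER BOUND

We show that $\mathrm{OPT}=\Omega(\mu\ln(1/\mu))\,\mathrm{SOS}_2$ when $\mu\le1/2$. This suffices, since $\mathrm{SOS}_t$ does not increase with $t$.

PROPOSITION 10. *If $0\le p_u\le1$ for all vertices $u$ and $\sum_up_u\le k$, then $\mathrm{OPT}\ge\frac1{32}\sum_{uv}w(uv)p_up_v$.*

*Proof.* Select each $u$ independently with probability $p_u/4$, and discard the result if it has more than $k$ vertices. Given that $u$ and $v$ are selected, Markov's inequality bounds the probability of discarding by $k/(4(k-1))\le1/2$. A set with fewer than $k$ vertices can be enlarged without losing weight. ∎

Average an optimal solution of level $2$ with the uniform distribution on $k$-sets. This retains at least half of the value. Put $y_u=\tilde{\mathbb E}[x_u]$ and $X_{uv}=\tilde{\mathbb E}[x_ux_v]$. Then $X$ is positive semidefinite, and
$$y_u\ge\mu/2,\qquad 0\le X_{uv}\le y_v,\qquad \sum_uy_u=k,\qquad \sum_vX_{uv}=ky_u.$$
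Call $u$ *heavy* if $y_u>\sqrt\mu$, and *light* otherwise. If $u$ is heavy, then $y_uy_v\ge\sqrt\mu X_{uv}\ge\mu\ln(1/\mu)X_{uv}$. Proposition 10 with $p=y$ thus accounts for all edges with a heavy end. The next lemma accounts for the others.

LEMMA 11. *There is a random vector $p'$, always satisfying the hypothesis of Proposition 10, such that $\mathbb E[p'_up'_v]=\Omega(\mu\ln(1/\mu))X_{uv}$ for all light $u$ and $v$.*

*Proof.* Choose unit vectors $e_u$ with inner products $\rho_{uv}=X_{uv}/\sqrt{y_uy_v}\in[0,1]$. Let $g$ be a standard Gaussian vector, and let $\theta^2=\frac14\ln(1/\mu)$. Put $p_u=y_u\exp(\theta\langle g,e_u\rangle-\theta^2/2)$ if $u$ is light, and $p_u=0$ otherwise. For light $u$ and $v$,
$$\mathbb E[p_up_v]=y_uy_ve^{\theta^2\rho_{uv}}\ge\theta^2\sqrt{y_uy_v}\,X_{uv}\ge\theta^2\mu X_{uv}/2.$$

Reweight the distribution of $g$ by $p_up_v$, and denote the new expectation by $\mathbb E'$. This shifts $g$ by $\theta(e_u+e_v)$. For every light vertex $i$,
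$$\mathbb E'[p_i]=y_ie^{\theta^2(\rho_{ui}+\rho_{vi})}\le\min\Big\{1,\ y_i+\frac{y_i(\rho_{ui}+\rho_{vi})}{2\sqrt\mu}\Big\},$$
where we used $e^{2\theta^2}=\mu^{-1/2}$ and convexity. Summing over light $i$, we have
$$\sum_iy_i\rho_{ui}\le\mu^{1/4}y_u^{-1/2}\sum_iX_{ui}\le\sqrt\mu\,k,$$
and likewise for $v$. Hence $\mathbb E'[\sum_ip_i]\le2k$.

By Markov's inequality, the three bounds $p_u\le6$, $p_v\le6$, and $\sum_ip_i\le12k$ hold together with probability at least $1/2$ in the reweighted distribution. Define $p'_i=\min(1,p_i/12)$ if $\sum_ip_i\le12k$, and $p'=0$ otherwise. Then $\mathbb E[p'_up'_v]\ge\mathbb E[p_up_v]/288$. ∎

Applying Proposition 10 to $y$ and to $p'$, and adding the two inequalities, we obtain the upper bound of Theorem 1.
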